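\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\Z{{\mathbb Z}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cT{{\cal T}}

\title{A Tight Algebraic Complexity Bound for Sparse Index Tracking
Projections with Few Distinct Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient methods for sparse index tracking project repeatedly onto the set of long-only
portfolios that hold at most $r$ of $n$ assets and respect an upper bound, or cap, on each weight.
Xu, Lu and Xu showed that this projection takes linear time when all caps are equal. We determine
how far their result extends when the caps take $d$ distinct values. We prove that every
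deterministic algebraic computation tree for the exact projection needs
$\Omega(n\min\{d,\log n\})$ operations in the worst case, even if $r$ and the caps are fixed in
advance. We also give a deterministic method that uses $O(dn)+(2d)^{O(d)}$ operations, and a
computation tree of depth $O(dn)+2^{O(d)}$. The algebraic complexity is therefore $\Theta(dn)$ for
$d\le c\log n$, where $c>0$ is an absolute constant, and it is linear in $n$ if and only if $d$ is
bounded. For unrestricted caps the projection is NP-hard, and under the exponential time hypothesis
the dependence of the running time on $d$ cannot be made subexponential.
\end{abstract}

\section{Introduction}

A tracking portfolio is meant to follow a market index while holding only a few of its constituents.
Its weights are usually capped, and the caps may differ between assets, for instance by liquidity
tier. With sample returns $R\in\Re^{T\times n}$ of the assets and $y\in\Re^T$ of the index, this
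leads to minimizing $f(x)=\|y-Rx\|^2/T$ over
\[
\Delta^u_r:=\Big\{x\in\Re^n:\ \sum_{i=1}^n x_i=1,\ \ \|x\|_0\le r,\ \
0\le x_i\le u_i,\ i=1,\ldots,n\Big\}.
\]
Here $\|x\|_0$ counts the nonzero entries of $x$ and $u\in(0,1]^n$. We assume that $n\ge2$ and
$\Delta^u_r\neq\emptyset$. Each trial step of a projected gradient method is an instance of
\begin{equation}\label{proj}
\min_{x\in\Delta^u_r}\|x-a\|^2
\end{equation}
with $a=x^k-\nabla f(x^k)/L_k$. The vector $a$ changes from step to step, while $u$ and $r$ do not.

Xu, Lu and Xu \cite{XLX} built their nonmonotone projected gradient method on the fact that
\eqref{proj} can be solved in $O(n)$ time when all caps are equal: one keeps the $r$ largest entries
of $a$, shifts them and clips them. The same selection rule was established for the uncapped simplex
by Kyrillidis et al.\ \cite{KBCK} and for nonnegative symmetric sets by Beck and Hallak \cite{BH};
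see also \cite{Lu}. Zhang et al.\ \cite{ZLA} applied it within groups of assets that have separate
cardinality limits, and Hou et al.\ \cite{HTTW} recently treated the sparse simplex by a dual
approach. Arbitrary caps can be handled in linear time if one drops either the cardinality constraint
\cite{Brucker} or the budget constraint \cite{LZ}. With both constraints, the rule fails already for
two distinct caps. For $r=2$, $u=(1/4,1,1)$ and $a=(1,1,0.9)$, the solution of \eqref{proj} is
$(0,0.55,0.45)$. The related cardinality-constrained continuous knapsack problem, which has a linear
objective, is NP-hard \cite{FN}; approximation schemes for an extension of it are given in \cite{BC}.

In this paper we study \eqref{proj} when the caps take at most $d$ distinct values. An
\emph{operation} is an arithmetic operation or comparison on real numbers, or an elementary
bookkeeping step. Our main lower bound holds in the stronger model of deterministic \emph{algebraic
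computation trees} \cite{BenOr}. Such a tree may use $+,-,\times,\div,\sqrt{\ }$, sign tests and
arbitrary real constants. It may be designed separately for each $n$, $d$ and $r$, and its cost is
its depth, so that bookkeeping is free. We obtain the following results.
\begin{itemize}
\item Every such tree for \eqref{proj} has depth $\Omega(n\min\{d,\log n\})$, even for suitable fixed
$u$ and $r$ (Theorem \ref{thm:lower}).
\item Problem \eqref{proj} can be solved in $O(dn)+(2d)^{O(d)}$ operations, and by a tree of depth
$O(dn)+2^{O(d)}$ (Theorem \ref{thm:upper}).
\item The problem is NP-hard for unrestricted $d$. Under the exponential time hypothesis it cannot be
solved in time $2^{o(d)}$ times a polynomial in the input length (Theorem \ref{thm:eth}).
\end{itemize}
All hidden constants are absolute, and logarithms are to base $2$. Thus the linear time bound of
\cite{XLX} extends to every bounded number of caps and, in this model, no further. Grouping the
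assets by cap costs only $O(n\log d)$. The lower bound shows that, for $d\le\log n$, the projection
costs as much as $\Omega(d)$ passes over the data, and that no preprocessing of the feasible set
avoids this. We are not aware of an earlier linear time method even for $d=2$, or of an earlier
unconditional lower bound of this kind.

Several known ideas are used. Treating the number of chosen items of each type as an integer variable
gives a fixed-parameter algorithm for the knapsack problem with few distinct weights \cite{EKMR}. That
approach sorts the items, which we cannot afford. Clarkson \cite{Clarkson} combined Doignon's theorem
with the repeated addition of violated constraints to solve integer programs with few variables and
many constraints; see also \cite{Eisenbrand}. We use his progress argument. In our problem the
constraints form a continuum and each depends on all the data, and the new point is that all violated
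ones can be located by a few intervals of the real line. Our lower bound rests on Ben-Or's theorem
\cite{BenOr}. It shows that $d$ caps can force a projection to compare $2^{\Omega(d)}$ sums of order
statistics, and it is an algebraic relative of the comparison bound for multiple selection \cite{DM}.

Section \ref{method} presents the projection method and its analysis. Section \ref{lower} contains the
lower bounds, and Section \ref{conclude} lists what remains open.

\section{Pivot refinement method}\label{method}

In this section $\bar u_1,\ldots,\bar u_d$ are the distinct caps, and $N_j=\{i:u_i=\bar u_j\}$ is
the $j$th \emph{class}. The method searches for the number $k_j$ of assets to be taken from each
class. These numbers range over $\cK=P\cap\Z^d$, where
\[
P=\Big\{k\in\Re^d:\ 0\le k_j\le|N_j|\ \ \forall j,\ \ \sum_j k_j\le r,\ \ \sum_j\bar u_jk_j\ge1\Big\}.
\]
Put $b_i=u_i-a_i$. The $2n$ numbers $-a_i$ and $b_i$ are the \emph{breakpoints}, counted with
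multiplicity, and $I$ is the smallest closed interval containing them. With $t_+=\max\{t,0\}$, let
\begin{equation}\label{phi}
\varphi_j(b,\lambda):=\max_{0\le t\le\bar u_j}\{2(\bar u_j-b+\lambda)t-t^2\}
=(\lambda-b+\bar u_j)_+^2-(\lambda-b)_+^2 .
\end{equation}
This function is nonincreasing in $b$, and convex and continuously differentiable in $\lambda$. Its
monotonicity is the observation behind the closed form in \cite{XLX}. For a \emph{dual point}
$\eta=(\lambda,\tau)\in I\times I^d$, define
\begin{equation}\label{ell}
\ell(k;\eta):=2\lambda-\sum_{j=1}^d\Big[k_j\varphi_j(\tau_j,\lambda)+
\sum_{i\in N_j:\,b_i\le\tau_j}\big(\varphi_j(b_i,\lambda)-\varphi_j(\tau_j,\lambda)\big)\Big],
\end{equation}
which is affine in $k$. For a nonempty compact set $A\subseteq I$, let
\[
V_A(k):=\max\{\ell(k;\eta):\ \eta\in A^{d+1}\}.
\]
We write $\prec$ for the lexicographic order, and $k(A)$ for the point of $\cK$ at which the pair
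$(V_A(k),k)$ is smallest in this order. We shall see that $k(I)$ solves our problem.

A \emph{state} $(Z,\cL)$ consists of a finite set $Z\subset I$ of \emph{pivots}, which includes the
endpoints of $I$, and a set $\cL$ of \emph{live} cells. Here a \emph{cell} is an open interval between
consecutive pivots. A cell is \emph{blocked} if it contains a breakpoint and is not live. The
\emph{allowed set} $A(Z,\cL)$ is $I$ with the blocked cells removed, and the \emph{load} is the number
of breakpoints in live cells.

Given $k\in\cK$, the \emph{peak} $p_j$ is the $\max\{k_j,1\}$th smallest of the numbers $b_i$,
$i\in N_j$. If $p_j$ lies in a blocked cell, let $\cT_j$ consist of the two endpoints of that cell.
Otherwise let $\cT_j=\{p_j\}$. Put $\cT=\cT_1\times\cdots\times\cT_d$. A blocked cell is
\emph{suspect} for $k$ if
\begin{itemize}
\item[(S1)] it contains a peak, or
\item[(S2)] for some $\tau\in\cT$, the derivative of $\lambda\mapsto\ell(k;\lambda,\tau)$ is positive
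at its left endpoint and negative at its right endpoint.
\end{itemize}

\medskip
\noindent{\bf Pivot refinement method for \eqref{proj}}\\[4pt]
Let $\mu=(d+1)(2^d+1)$. Call the procedure {\sc Solve} below on the state whose only pivots are the
endpoints of $I$ and whose only cell is live, and let $k$ be the result. Keep $k_j$ assets with the
largest $a_i$ in each class $j$, and project $a$ onto the capped simplex on the assets kept.

\medskip
\noindent{\sc Solve}$(Z,\cL)$:
\begin{itemize}
\item[1)] Let $m$ be the load. If $m=0$, compute $k(A(Z,\cL))$ by Lemma \ref{lem:base} and return it.
\item[2)] Add fewer than $2\mu^5$ pivots inside live cells, obtaining $Z'$, so that each new cell
inside a cell of $\cL$ contains at most $m/\mu^5$ breakpoints.
\item[3)] Set $\cL'=\emptyset$ and repeat $\mu$ times:
\begin{itemize}
\item[3a)] Set $k\leftarrow\mbox{\sc Solve}(Z',\cL')$.
\item[3b)] Add to $\cL'$ all cells that are suspect for $k$ in the state $(Z',\cL')$ and lie inside a
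cell of $\cL$.
\end{itemize}
\item[4)] Return the last $k$.
\end{itemize}
\noindent{\bf end}

\begin{remark}\label{rem:data}
\rm
A state is stored as follows. We keep the pivots in sorted order, the status of each cell, and an
unsorted list of the breakpoints in each live cell. For each pivot $z$ and class $j$ we also keep the
\emph{moments}, that is, the sums of $(1,a_i,a_i^2)$ over the three sets of $i\in N_j$ defined by
$b_i<z$, by $b_i\le z$ and by $-a_i\le z$.

Step 2) is carried out by $\lceil5\log\mu\rceil$ rounds of median splitting \cite{BFPRT} of the
breakpoints in live cells. The new moments then follow by prefix summation. This takes
$O(dm+d|Z'|)$ operations. The lists of the new cells are retained throughout step 3).
\end{remark}

We begin the analysis with the properties of $\ell$. An interval $(p,\tau)$ with $\tau\le p$ is
understood to be empty.

\begin{lemma}\label{lem:dual}
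Let $k\in\cK$ have peaks $p_1,\ldots,p_d$, and let $S(k)$ consist of $k_j$ assets with the largest
$a_i$ from each class $j$.
\begin{itemize}
\item[(1)] Moving $\tau_j$ to a point between $\tau_j$ and $p_j$ does not decrease
$\ell(k;\lambda,\tau)$.
\item[(2)] The function $\lambda\mapsto\ell(k;\lambda,\tau)$ is concave on every interval that is
disjoint from $\bigcup_j(p_j,\tau_j)$.
\item[(3)] $V_I(k)$ is the minimum of $\|x\|^2-2a^Tx$ over the points of $\Delta^u_r$ supported in
$S(k)$. For $k=k(I)$, the minimizer solves \eqref{proj}.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Put $\theta=\varphi_j(\tau_j,\lambda)$. By monotonicity, the $j$th bracket in \eqref{ell} equals
$k_j\theta+\sum_{i\in N_j}(\varphi_j(b_i,\lambda)-\theta)_+$. This convex function of $\theta$ is
minimized at $\theta=\varphi_j(p_j,\lambda)$, where it equals the sum of the $k_j$ largest values
$\varphi_j(b_i,\lambda)$. Since $\theta$ is monotone in $\tau_j$, the claim follows.

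(2) Let $b_{(1)}\le b_{(2)}\le\cdots$ be the values $b_i$ in class $j$, and suppose that $h$ of them
are at most $\tau_j$. If $h\le k_j$, the $j$th bracket is a nonnegative combination of convex
functions of $\lambda$. Otherwise it equals
\[
\sum_{s\le k_j}\varphi_j(b_{(s)},\lambda)+
\sum_{k_j<s\le h}\big(\varphi_j(b_{(s)},\lambda)-\varphi_j(\tau_j,\lambda)\big),
\]
and $p_j\le b_{(s)}\le\tau_j$ in the second sum. Apart from two points, the second derivative of
$\varphi_j(b,\cdot)$ is $2$ on $(b-\bar u_j,b)$ and $0$ elsewhere. Each difference is therefore
continuously differentiable and piecewise quadratic, and its second derivative can be negative only
on $(b_{(s)},\tau_j)\subseteq(p_j,\tau_j)$.

(3) By the proof of (1),
\[
\max_{\tau\in I^d}\ell(k;\lambda,\tau)=2\lambda-\sum_j\sum_{i\in S(k)\cap N_j}\varphi_j(b_i,\lambda).
\]
A feasible $x$ supported in $S(k)$ satisfies
$\|x\|^2-2a^Tx=2\lambda-\sum_{i\in S(k)}(2(a_i+\lambda)x_i-x_i^2)$. By \eqref{phi}, this is at least
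the displayed value, with equality if $x_i=\min\{u_i,(a_i+\lambda)_+\}$ on $S(k)$. The sum of these
clipped values is continuous in $\lambda$. It is $0$ at the left end of $I$ and
$\sum_j\bar u_jk_j\ge1$ at the right end, so it equals $1$ for some $\lambda\in I$. This proves the
first assertion.

Rearranging the weights within a class in the order of the $a_i$ preserves feasibility and does not
increase $\|x-a\|$. Hence some solution of \eqref{proj} has support $S(k)$ for some $k\in\cK$, and
the second assertion follows.
\end{proof}

The next lemma shows that a few cells account for all dual points that improve on the allowed ones.

\begin{lemma}\label{lem:suspect}
Let $(Z,\cL)$ be a state with load $m$ and allowed set $A$, and let $k\in\cK$.
\begin{itemize}
\item[(1)] At most $\mu$ cells are suspect for $k$. Every $\eta\in I^{d+1}$ with
$\ell(k;\eta)>V_A(k)$ has a coordinate in a suspect cell.
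\item[(2)] The suspect cells can be found in $O(m)+2^{O(d)}|Z|$ operations.
\item[(3)] If $m=0$, then $V_A(k)$ and a dual point in $A^{d+1}$ attaining it can be found in
$2^{O(d)}|Z|$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
(1) At most $d$ cells satisfy (S1), and their removal leaves at most $d+1$ closed subintervals of
$I$. For $\tau\in\cT$, each $(p_j,\tau_j)$ is empty or lies in a removed cell. By Lemma
\ref{lem:dual}(2), $\ell(k;\cdot,\tau)$ is concave on each subinterval, so at most one cell in that
subinterval satisfies (S2) for this $\tau$. The total is at most $d+(d+1)2^d\le\mu$.

Suppose that $\ell(k;\lambda,\tau)>V_A(k)$ and that no coordinate of $(\lambda,\tau)$ lies in a cell
satisfying (S1). Then each $\cT_j$ has an element $\tau_j'$ between $\tau_j$ and $p_j$. Lemma
\ref{lem:dual}(1) gives $\ell(k;\lambda,\tau')>V_A(k)$. As $\tau'\in A^d$, the number $\lambda$ lies
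in a blocked cell. The function $\ell(k;\cdot,\tau')$ is concave on the closure of this cell, and it
is at most $V_A(k)$ at both endpoints, because they belong to $A$. Hence the cell satisfies (S2).

(2) The stored counts tell us at which pivot, or in which cell, each peak lies. The peaks in live
cells, and the moments of the sets $\{i\in N_j:b_i\le p_j\}$, are found by selection. This takes
$O(m+d|Z|)$ operations in all, since the classes are disjoint. By \eqref{phi},
\[
\sum_{b_i\le\tau_j}\varphi_j(b_i,\lambda)=\sum_{b_i\le\tau_j,\ -a_i\le\lambda}(a_i+\lambda)^2
-\sum_{b_i\le\tau_j,\ b_i\le\lambda}(a_i+\lambda-\bar u_j)^2,
\]
where $i$ ranges over $N_j$. Each index set on the right is the intersection of two nested sets, and
so it is the one with the smaller count. Thus, for $\tau\in\cT$ and a pivot $\lambda$, the moments
give $\ell(k;\lambda,\tau)$ and its derivative in $\lambda$ in $O(d)$ operations.

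(3) By Lemma \ref{lem:dual}(1), it suffices to maximize over $\tau\in\cT$ and $\lambda\in A$. The set
$A$ consists of the pivots and the cells without breakpoints. On the closure of such a cell, the sums
displayed above are quadratic polynomials given by the moments at the left endpoint. The terms
$\varphi_j(\tau_j,\lambda)$ divide the cell into at most $2d+1$ pieces, and we maximize a known
quadratic polynomial on each piece.
\end{proof}

To bound the number of rounds needed in step 3), we recall Doignon's theorem \cite{Doignon}: \emph{if
a finite family of convex sets in $\Re^d$ has no common integer point, then some subfamily of at most
$2^d$ sets has none.}

\begin{lemma}\label{lem:basis}
For every nonempty compact $A\subseteq I$ there is a set $Y\subseteq A^{d+1}$ with $|Y|\le2^d$ and
the following property. If $A'\subseteq A$ is nonempty and compact and $k'=k(A')$, then either
$\ell(k';\eta)>V_{A'}(k')$ for some $\eta\in Y$, or
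\begin{equation}\label{success}
(V_{A'}(k'),k')=(V_A(k(A)),k(A)).
\end{equation}
\end{lemma}

\begin{proof}
Let $k^*=k(A)$ and $v^*=V_A(k^*)$. For each $k\in\cK$ choose $\eta_k\in A^{d+1}$ attaining $V_A(k)$,
and put
\[
C_k=\{\xi\in P:\ (\ell(\xi;\eta_k),\xi)\prec(v^*,k^*)\}.
\]
These sets are convex. They have no common integer point, since $k\notin C_k$. Choose at most $2^d$
of them with no common integer point, and let $Y$ consist of the corresponding $\eta_k$. One of the
chosen sets, say $C_k$, does not contain $k'$. If $\ell(k';\eta_k)\le V_{A'}(k')$, then
\[
(v^*,k^*)\preceq(\ell(k';\eta_k),k')\preceq(V_{A'}(k'),k')\preceq(V_{A'}(k^*),k^*)\preceq(v^*,k^*),
\]
which gives \eqref{success}.
\end{proof}

Step 1) is a convex integer program in $d$ variables. Reducing such a program to integer linear
programs by cutting planes is a known approach \cite{OWW}, as is cutting at integer centerpoints
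\cite{BO}. We include a proof because we need an exact answer for real data. It uses barycentric
spanners \cite{AK} and the following two results. An integer linear program with $d$ variables and
rational data of length $L$ can be solved in time $(2d)^{O(d)}L^{O(1)}$ \cite{Kannan}. For $H\ge2$
fixed linear forms on $\Re^d$, all their signs at an input point can be determined by a computation
tree of depth $(2d)^{O(1)}\log H$ \cite{Meiser}.

\begin{lemma}\label{lem:base}
For a state with load $0$ and allowed set $A$, the point $k(A)$ can be computed in
$(2d)^{O(d)}|Z|(\log 2n)^{O(1)}$ operations, and by a tree of depth $2^{O(d)}|Z|(\log 2n)^{O(1)}$.
\end{lemma}

\begin{proof}
It suffices to minimize $V_A$ over $\cK\cap B$, or to find that this set is empty, for a given integer
box $B\subseteq\prod_j[0,|N_j|]$. Bisection on $k_1,\ldots,k_d$ in turn then breaks ties with
$O(d\log 2n)$ such problems.

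We query integer points $z\in B$. Call $k\in\cK\cap B$ \emph{promising} if $V_A(k)<V_A(z)$ for all
$z\in\cK$ queried so far. The problem is solved when no promising point remains. A query at $z$ yields
a vector $g$ such that $g^T(k-z)<0$ for all points $k$ that are still promising. Indeed, if
$z\notin\cK$, we take the normal of a violated inequality of $P$. Otherwise we take the gradient of
$\ell(\cdot\,;\eta)$, with $\eta$ from Lemma \ref{lem:suspect}(3).

\emph{The operation count.} Put $q=d+1$, and treat the $q^d$ residue classes of $\Z^d$ modulo $q$ in
turn. For the current residue class we keep a system of rational inequalities, initially those of
$B$. Its set $X$ of solutions in the residue class will contain all promising points of that class.
If $X=\emptyset$ we pass to the next class. Otherwise let $Q={\rm conv}\,X$ and $e=\dim Q$. Every
$e$-dimensional polytope with integer vertices in $B$ has $e$-dimensional volume between $1/e!$ and
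$(2n\sqrt d)^e$.

We first find affinely independent points $v_0,\ldots,v_e\in X$. To do so, we repeatedly maximize and
minimize over $X$ the forms that define the affine hull of the points found so far. Let
$\beta_0,\ldots,\beta_e$ be the barycentric coordinates with respect to these points. While
$|\beta_i(x)|>2$ for some $i$ and $x\in X$, we replace $v_i$ by $x$, which more than doubles the volume
of the simplex. After $(2d)^{O(1)}\log 2n$ integer linear programs, we have $|\beta_i|\le2$ on $Q$ for
all $i$.

Now query $z=((q-e)v_0+v_1+\cdots+v_e)/q$, which is an integer point because the $v_i$ are congruent
modulo $q$. Put $\gamma_i=g^T(v_i-z)$, so that $g^T(x-z)=\sum_i\gamma_i\beta_i(x)$ on $Q$. If all
$\gamma_i$ vanish, $X$ has no promising point and the residue class is finished. Otherwise scale $g$
so that $\max_i|\gamma_i|=1$. We have $\sum_i\beta_i(z)\gamma_i=0$, where the weights $\beta_i(z)$ are
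at least $1/q$ and sum to $1$. Hence some $\gamma_h\ge1/q$.

Let $\theta=1/(8q^2)$. By bisection, round each $\gamma_i$ to a multiple $\bar\gamma_i$ of $\theta$
with error at most $\theta$, and add the inequality
\begin{equation}\label{cut}
\sum_i\bar\gamma_i\beta_i(x)\le\frac1{4q}.
\end{equation}
It has length $(2d)^{O(1)}\log 2n$. On $Q$ its left side differs from $g^T(x-z)$ by at most
$2q\theta=1/(4q)$, so it holds at all promising points of $X$. On the other hand, every
$x\in(1-\theta)v_h+\theta Q$ satisfies
\[
g^T(x-z)\ge\frac{1-\theta}{q}-2q\theta\ge\frac5{8q}
\]
and violates \eqref{cut}. The volume of $Q$ is thus multiplied by at most $1-\theta^d$. After
$(2d)^{O(d)}\log 2n$ queries, either $\dim Q$ drops or the residue class is finished. Summing over
dimensions and residue classes, and solving the integer linear programs by \cite{Kannan}, gives the
first bound.

\emph{The tree.} Here we keep an explicit set $X$, initially $B\cap\Z^d$, that contains all promising
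points. Consider the convex hulls of the subsets of $X$ with more than $(1-2^{-d})|X|$ elements. Any
$2^d$ of them share a point of $X$. By Doignon's theorem all of them share an integer point $z$, and
choosing it costs nothing in a tree. Query $z$, and replace $X$ by $\{k\in X:g^T(k-z)<0\}$. This set
is found by applying \cite{Meiser} to the forms $g\mapsto g^Tw$, $w\in\{-n,\ldots,n\}^d$. Its convex
hull misses $z$, so it has at most $(1-2^{-d})|X|$ elements. Hence $X$ is empty after
$O(2^dd\log 2n)$ queries.
\end{proof}

These lemmas combine to give the main result of this section.

\begin{theorem}\label{thm:upper}
If the caps take at most $d$ distinct values, the pivot refinement method solves \eqref{proj} exactly
in $O(dn)+(2d)^{O(d)}$ operations. The problem is also solved by an algebraic computation tree of
depth $O(dn)+2^{O(d)}$.
\end{theorem}

\begin{proof}
Consider a call with load $m>0$. By Lemma \ref{lem:suspect}(1), $\cL'$ never has more than $\mu^2$
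cells. Each recursive call therefore has load at most $m/\mu^3$.

We show by induction on the load that {\sc Solve}$(Z,\cL)$ returns $k(A)$, where $A=A(Z,\cL)$. For
load $0$ this is Lemma \ref{lem:base}. Otherwise, the sets $A'=A(Z',\cL')$ are contained in $A$ and
increase from round to round, and step 3a) returns $k(A')$ by induction. The pair
$(V_{A'}(k(A')),k(A'))$ is lexicographically nondecreasing in $A'$. So once \eqref{success} holds, it
holds in all later rounds.

Take $Y$ from Lemma \ref{lem:basis}, and consider a round in which \eqref{success} fails. By Lemmas
\ref{lem:basis} and \ref{lem:suspect}(1), a coordinate of a point of $Y$ lies in a suspect cell. Every
blocked cell of $(Z',\cL')$ either is a blocked cell of $(Z,\cL)$ or lies inside a cell of $\cL$.
Since the coordinate belongs to $A$, the second case holds. Step 3b) then makes the cell live, and the
coordinate stays in $A'$ from then on. The points of $Y$ have at most $(d+1)2^d<\mu$ coordinates in
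all. Hence \eqref{success} holds in the last round, which completes the induction. The initial state
has $A=I$, so the method is correct by Lemma \ref{lem:dual}(3).

It remains to count. At depth $h$ of the recursion there are at most $\mu^h$ calls, each of load at
most $2n/\mu^{3h}$. The loads thus sum to at most $4n$, the depth is at most
$1+\log(2n)/(3\log\mu)$, and there are at most $2\mu(2n)^{1/3}$ calls. Every state has
$2^{O(d)}\log 2n$ pivots. By Remark \ref{rem:data} and Lemma \ref{lem:suspect}(2), a call of load
$m>0$ uses $O(dm)+2^{O(d)}\log 2n$ operations apart from its recursive calls. Calls of load $0$ are
covered by Lemma \ref{lem:base}. Forming the classes and the initial state takes $O(dn)$ operations.
The final selection and convex projection take $O(n)$ by \cite{BFPRT,Brucker}. The total is
\[
O(dn)+E\,n^{1/3}(\log 2n)^{O(1)}\le O(dn)+E^2,
\]
where $E=(2d)^{O(d)}$ for the method and $E=2^{O(d)}$ for the tree.
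\end{proof}

\section{Lower bounds}\label{lower}

In this section we show that the term $dn$ in Theorem \ref{thm:upper} is necessary for $d\le\log n$,
and then that an exponential running time is conditionally necessary for large $d$. Both proofs encode
a knapsack equation in the caps. For a vector $\omega$ and an index set $S$, write
$\omega(S)=\sum_{i\in S}\omega_i$.

\begin{lemma}\label{lem:embed}
Let $M\ge1$ and $1\le\rho\le n-1$ be integers. Let $\omega_0,\ldots,\omega_{n-1}$ be integers in
$[-M,M]$, and let $\pi\in[-M,M]^{n-1}$. Put $\delta=1/(4nM)$, $\epsilon=\delta^2/(2nM)$, $r=\rho+1$ and
\begin{align*}
u_i&=\frac1{2n}+\delta\omega_i, & a_i&=\frac{u_i^2+5+\epsilon\pi_i}{2u_i}\qquad(1\le i<n),\\
u_n&=1, & a_n&=1-\frac{\rho}{2n}-\delta\omega_0 .
\end{align*}
Let $x$ solve \eqref{proj}, and let $S=\{i<n:x_i>0\}$. Then $|S|=\rho$. If some
$S'\subseteq\{1,\ldots,n-1\}$ satisfies $|S'|=\rho$ and $\omega(S')=\omega_0$, then $S$ is such a set,
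and it maximizes $\pi(S')$ among them.
\end{lemma}

\begin{proof}
For $i<n$ we have $1/(4n)\le u_i\le3/(4n)$ and $a_i\ge5$. Also $a_n<1$. The first $n-1$ caps sum to
less than $1$. The feasible points are therefore obtained by choosing $x_i\in[0,u_i]$ for $i<n$, at
most $\rho$ of them nonzero, and setting $x_n=1-\sum_{i<n}x_i>0$. After $x_n$ is eliminated, the
derivative of the objective in $x_i$ is $2(x_i-a_i)-2(x_n-a_n)<0$. Hence $|S|=\rho$ and $x_i=u_i$ on
$S$. Up to a constant, the objective at any point of this form equals
\[
\delta^2(\omega(S)-\omega_0)^2-\epsilon\,\pi(S).
\]
The first term is either $0$ or at least $\delta^2$. The second varies by at most
$2\rho M\epsilon<\delta^2$.
\end{proof}

We next describe the set that a projection will be made to recognize. For $v\in\Re^N$, let
$\sigma_h(v)$ be the sum of its $h$ largest entries. Let $N=2mK$ with positive integers $m$ and $K$.
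Let $v^0\in\Re^N$ consist of blocks $j=0,\ldots,K-1$, where block $j$ has $2m$ entries equal to
$2(K-j)-1$. Direct summation gives
\begin{equation}\label{tj}
t_j:=\sigma_{(2j+1)m}(v^0)=m(2K-1)+m(4K-2)j-2mj^2 .
\end{equation}
Define
\[
W=\big\{v\in[0,2K]^N:\ \|v\|^2\ge\|v^0\|^2,\ \ \sigma_{(2j+1)m}(v)\le t_j,\ j=0,\ldots,K-1\big\}.
\]
The ranks $(2j+1)m$ lie in the middle of the blocks. This is what allows $K$ inequalities to control
all $N$ entries.

\begin{lemma}\label{lem:components}
The set $W$ has at least $(K/3)^N$ connected components.
\end{lemma}

\begin{proof}
We show that $v^0$ is an isolated point of $W$. For $\xi\in\Re^N$, let $H_j$ be the sum of its entries
in block $j$, and let $G_j$ be the sum of the $m$ largest of them. Then $G_j\ge H_j/2$, with equality
only if $\xi$ is constant on the block. If $\|\xi\|_\infty<1$, the blocks of $v^0+\xi$ remain ordered.
In that case $v^0+\xi\in W$ implies
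\begin{equation}\label{cone}
\sum_{i<j}H_i+G_j\le0,\qquad j=0,\ldots,K-1 .
\end{equation}
These inequalities define a closed cone. For every $\xi$ in this cone,
\[
(v^0)^T\xi=\sum_{j=0}^{K-1}\big(2(K-j)-1\big)H_j
=2\sum_{j=0}^{K-1}\Big(\sum_{i<j}H_i+\frac{H_j}2\Big)\le0 .
\]
Equality forces $\sum_{i<j}H_i+H_j/2=0$ and $G_j=H_j/2$ for all $j$. The first condition gives
$H_j=0$ by induction, and the second then gives $\xi=0$. By compactness there is $\kappa>0$ with
$(v^0)^T\xi\le-\kappa\|\xi\|$ on the cone. Hence $\|v^0+\xi\|^2<\|v^0\|^2$ for every nonzero $\xi$
that satisfies \eqref{cone} and $\|\xi\|<2\kappa$. So $v^0$ is isolated in $W$.

The set $W$ is invariant under permutations of the coordinates, so every rearrangement of $v^0$ is
isolated too. Their number is $N!/((2m)!)^K\ge(N/3)^N/(2m)^N=(K/3)^N$.
\end{proof}

Ben-Or's theorem \cite{BenOr} states that \emph{there are absolute constants $c_1,c_2>0$ such that an
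algebraic computation tree deciding membership in a subset of $\Re^N$ with $\nu$ connected components
has depth at least $c_1\log\nu-c_2N$.} To apply it, we show that a single projection with $O(\log K)$
distinct caps tests all $K$ inequalities on the sums $\sigma_h$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $d\ge1$, there
are an integer $r$ and rational caps $u\in(0,1]^n$, with at most $d$ distinct values and
$\Delta^u_r\ne\emptyset$, such that every algebraic computation tree that maps each $a\in\Re^n$ to a
solution of \eqref{proj} has depth at least $c\,n\min\{d,\log n\}$.
\end{theorem}

\begin{proof}
Let $q=\lfloor\min\{(d-3)/4,(\log n)/2\}\rfloor$, and let $q_0$ be a sufficiently large absolute
constant.

Case 1): $q<q_0$. Then $\min\{d,\log n\}$ is bounded. Take $r=1$ and all $u_i=1$. The projection
identifies a largest entry of $a$, so on a generic input the tree must use each of the other $n-1$
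entries. Its depth is at least $(n-1)/2$.

Case 2): $q\ge q_0$. Put $K=2^q\le\sqrt n$, $m=\lfloor n/(8K)\rfloor$, $N=2mK$ and
$\rho=\lfloor(n-1)/2\rfloor$. Since $n\ge4^{q_0}$, we have $n/8\le N\le n/4$ and $N+q+3qK\le\rho$.
Given $v\in[0,2K]^N$, create $n-1$ items of the following types, where $h=0,\ldots,q-1$.
\begin{center}
\begin{tabular}{lll}
\hline
Number of items & Profit $\pi_i$ of an item & Number selected\\ \hline
$N$ & $v_1,\ldots,v_N$ & $k_0$\\
$1$ for each $h$ & $-m(4K-2)2^h$ & $z_h$\\
$K$ for each $h$ & $2m\,2^h$ & $w_h$\\
$K$ for each $h$ & $0$ & $s_h$\\
$K$ for each $h$ & $0$ & $s_h'$\\
all others (fillers) & $0$ & \\ \hline
\end{tabular}
\end{center}
Write $j$ for the linear form $\sum_h2^hz_h$, and impose the $2q+1$ equations
\begin{equation}\label{system}
k_0=(2j+1)m,\qquad w_h+s_h=j,\qquad w_h+s'_h=Kz_h\qquad(h=0,\ldots,q-1).
\end{equation}
The last two are the usual linearization of the product $jz_h$. Every $j\in\{0,\ldots,K-1\}$ occurs in
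a solution. For given $j$, the largest possible value of $w_h$ is $\min\{j,Kz_h\}=jz_h$, and these
values are attained simultaneously. Since $\sum_h2^hjz_h=j^2$, the best profit for this $j$ is
$\sigma_{(2j+1)m}(v)-m(4K-2)j+2mj^2$. By \eqref{tj}, the maximum profit subject to \eqref{system} is
\begin{equation}\label{profit}
m(2K-1)+\max_{0\le j<K}\big(\sigma_{(2j+1)m}(v)-t_j\big).
\end{equation}
There are at least $\rho$ fillers and at most $\rho$ other items. Requiring that exactly $\rho$ items
be selected therefore does not change this maximum.

Write \eqref{system} as $E_0=\cdots=E_{2q}=0$, where the $E_l$ are affine forms in the selected
numbers, with integer coefficients. Let $G$ be an integer larger than every value that any $|E_l|$
takes on a selection. If $\sum_lG^lE_l=0$, reduction modulo $G$ shows successively that all $E_l$
vanish. Thus \eqref{system} is equivalent to one equation $\omega(S)=\omega_0$ for the selected set
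$S$. Here $\omega_i$ is an integer that depends only on the type of item $i$, and it is $0$ for
fillers.

Apply Lemma \ref{lem:embed}, with $M$ large enough for all $v\in[0,2K]^N$. The resulting $r$ and $u$
do not depend on $v$. There are $4q+2$ types and one further asset, so the caps take at most
$4q+3\le d$ values. Each $a_i$ is a constant or an affine function of one entry of $v$.

Suppose that a tree of depth $D$ solves \eqref{proj} for this $r$ and $u$. We decide whether a given
$v\in\Re^N$ belongs to $W$ as follows. First test the box and norm conditions. Then compute $a$, run
the tree, and add up the profits on the support of its output. By Lemma \ref{lem:embed} the sum equals
\eqref{profit}. Accept if and only if it is at most $m(2K-1)$. This tree has depth $D+O(n)$. Lemma
\ref{lem:components} and Ben-Or's theorem give
\[
D+O(n)\ge c_1N(q-\log3)-c_2N .
\]
For $q_0$ large enough, it follows that $D=\Omega(nq)=\Omega(n\min\{d,\log n\})$.
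\end{proof}

\begin{remark}
\rm
In Case 2), all but $q+3qK+1=O(\sqrt n\log n)$ assets have one of two caps. The lower bound is thus
caused by a vanishing fraction of the assets. Moreover, every $a\in\Re^n$ arises in a projected
gradient step for index tracking: take $T=n$, the identity matrix for $R$, $y=a$ and $L_k=2/n$.
\end{remark}

Let $D(n,d)$ be the least depth of an algebraic computation tree for \eqref{proj} with $n$ assets and
at most $d$ distinct caps, in the worst case over $r$. Theorems \ref{thm:upper} and \ref{thm:lower}
together give the following.

\begin{corollary}
There is an absolute constant $c>0$ such that $D(n,d)=\Theta(dn)$ for $1\le d\le c\log n$. For any
sequence $d_n\in\{1,\ldots,n\}$, one has $D(n,d_n)=O(n)$ if and only if $d_n$ is bounded.
\end{corollary}

Finally, we consider Turing machines and rational data. The exponential time hypothesis (ETH) asserts
that, for some $\gamma>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. The
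first assertion below parallels the hardness result of \cite{FN} for a linear objective.

\begin{theorem}\label{thm:eth}
Problem \eqref{proj} with rational data is NP-hard. Under ETH it cannot be solved in time
$2^{o(d)}L^{O(1)}$, where $L$ is the input length and $d$ is the number of distinct caps.
\end{theorem}

\begin{proof}
Take a subset sum instance with integers $\omega_1,\ldots,\omega_m$ and target $\omega_0$. Append $m$
zeros, and apply Lemma \ref{lem:embed} with $n=2m+1$, $\rho=m$ and $\pi=0$. The set $S$ given by a
projection satisfies $\omega(S)=\omega_0$ if and only if the instance is solvable. The reduction takes
polynomial time and has $d\le m+2$. The standard reduction from 3-SAT to subset sum makes $m$ linear
in the number of variables and clauses. By the sparsification lemma \cite{IPZ}, an algorithm with the
stated running time would therefore contradict ETH.
\end{proof}

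\section{Concluding remarks}\label{conclude}

We studied the projection subproblem of cardinality-constrained index tracking with $d$ distinct
caps. Its deterministic algebraic complexity is $\Theta(dn)$ for $d\le c\log n$. The pivot refinement
method attains this bound, with all operations counted, when $d\log(2d)\le c'\log n$ for an absolute
constant $c'>0$. Its additive term is large, and we make no claim about its practical speed.

Two questions remain open. The first is whether the term $(2d)^{O(d)}$ in the operation count can be
reduced to $2^{O(d)}$, the smallest order that Theorem \ref{thm:eth} leaves possible for Turing
machines under ETH. The second is whether the bound $\Omega(dn)$ persists for randomized or
approximate projections, which Theorem \ref{thm:lower} does not cover.

\end{document}
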